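\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\acro}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\Fx}{\mathcal{F}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}
\title{Completeness of Epistemic Coalition Logic and ATEL\\
with Homogeneous Interaction Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\AA}gotnes and Alechina axiomatised coalition logic with common and distributed
knowledge, and asked what happens when knowledge and ability interact. Call an
axiom \emph{homogeneous of depth $d\geq1$} if every occurrence of an atom lies
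under exactly $d$ coalition operators, and the innermost modality above it is one
of them. We prove that every extension of their system by finitely many
homogeneous axioms is complete for its finite frames. At depth one the same holds
for alternating-time temporal epistemic logic (ATEL) with common and distributed
knowledge, under the original semantics in which strategies need not be uniform.
In particular we obtain completeness for ATEL itself. At depth one satisfiability
is in 3EXPTIME, and it is 3EXPTIME-complete for a suitable axiom and set of
agents. The result for ATEL fails at depth two, and the result for coalition
logic fails if either half of homogeneity is dropped.
\end{abstract}

\section{Introduction}

\emph{Coalition Logic} (\acro{CL}) \cite{pauly} and \emph{Alternating-time
Temporal Logic} (\acro{ATL}) \cite{ahk} describe what groups of agents can bring
about. Their basic formula $[G]\phi$ says that the coalition $G$ has a joint
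action guaranteeing $\phi$ in the next state. Both logics have complete
axiomatisations \cite{pauly,gvd}. Adding knowledge operators to \acro{ATL} gives
\acro{ATEL} \cite{hw}. {\AA}gotnes and Alechina \cite{aa11} proved completeness
for \acro{CLCD}, the next-time fragment with individual, common and distributed
knowledge ($K_i$, $C_G$ and $D_G$).

Their theorem has two limitations, both noted in their paper. It does not cover
the long-term operators of \acro{ATEL}: an axiomatisation with individual and
common knowledge was announced in \cite{gjd}, but \cite{aa11} reports that no
proof existed. It also assumes no connection between what agents know and what
they can do. One may well want to assume such connections, for example:
\begin{itemize}
\item $[i]p\to K_i[i]p$: agent $i$ is aware of all her abilities;
\item $[G]p\to\bigvee_{i\in G}K_i[G]p$: each ability of $G$ is known to a member;
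\item $D_G[G]p\to C_G[G]p$: information in $G$ about its abilities is public in $G$;
\item $[i][j]p\to[i]K_j[j]p$: if $i$ can give $j$ an ability, she can do so in
such a way that $j$ knows about it.
\end{itemize}
The first three formulas are homogeneous of depth one, and the last is
homogeneous of depth two. In this paper we prove the following.
\begin{enumerate}
\item \acro{ATEL} with common and distributed knowledge, extended by \emph{any}
finite set of homogeneous axioms of depth one, is complete for the finite frames
validating those axioms (Theorem~\ref{th:one}). The theorem allows further
fixpoint operators and finitely many arbitrary global assumptions.
\item For \acro{CLCD}, without global assumptions, the same is true of any finite
set of homogeneous axioms of any depths (Theorem~\ref{th:any}).
\item At depth one, satisfiability is in 3EXPTIME, and this bound is attained for
some axiom and set of agents (Theorem~\ref{th:complexity}).
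\item The first result does not extend to depth two, and the second needs both
halves of the definition of homogeneity (Theorem~\ref{th:limits}).
\end{enumerate}
Completeness of \acro{CLCD} is the case with no extra axioms and no fixpoint
operators. As in \cite{hw,aa11}, strategies are not required to be uniform.

A single filtration runs into a regress here. To validate an axiom for every set
$X$ of states of the filtrated model, one must put the formulas ``$G$ can force
$X$'' into the filter. These split the states and so create new sets $X$. We
avoid the regress by using two filters. A coarse one determines the possible
\emph{outcomes} of actions. A much finer one determines the \emph{epistemic
alternatives}, most of which are never outcomes.

The closest earlier work is the journal version \cite{aa19} of \cite{aa11}, which
adds complexity results and studies particular interaction axioms. Walther
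\cite{walther} showed that \acro{ATEL} with common and distributed knowledge is
EXPTIME-complete. Naumov and Tao \cite{nt} connect knowledge and ability in a
different way, through a know-how modality. We know of no published completeness
proof for \acro{ATEL} with group knowledge, and of no general completeness theorem
for its interaction axioms. Our theorems are modelled on those of Lewis
\cite{lewis} for non-iterative axioms and of Fine \cite{fine} for uniform
extensions of the modal logic KD. Schr\"oder and Venema \cite{sv} prove
completeness for flat fixpoint logics over rank-one axioms, including \acro{ATL}.
These results do not apply as they stand, since neither the epistemic axioms nor
the examples above have the required form. We borrow the use of the induction
rule from Kozen and Parikh \cite{kp}, and the cyclic treatment of eventualities
from Emerson and Halpern \cite{eh}.

Section~\ref{sec:background} defines the logics and the basic construction.
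Sections~\ref{sec:one}--\ref{sec:limits} prove the four results in turn, and
Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{Coalition Logic with Group Knowledge}

Fix a countably infinite set of atoms and a finite non-empty set $N$ of agents.
The letter $G$ ranges over subsets of $N$, and $H,J$ over non-empty subsets. The
language \acro{CLCD} is given by
\[\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid[G]\phi\mid D_H\phi\mid C_H\phi.\]
We write $i$ for $\{i\}$, $K_i$ for $D_i$, $E_H\phi$ for
$\bigwedge_{i\in H}K_i\phi$, and $\hat O$ for the dual $\neg O\neg$ of a
modality $O$.

An \emph{effectivity function} $E$ on a set $B$ assigns a family
$E(G)\subseteq2^B$ to each $G$. It is \emph{playable} if:
\begin{itemize}
\item $E(G)$ is closed under supersets, contains $B$ and does not contain $\emptyset$;
\item $B\setminus X\notin E(\emptyset)$ implies $X\in E(N)$;
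\item $X\in E(G)$, $Y\in E(G')$ and $G\cap G'=\emptyset$ imply $X\cap Y\in E(G\cup G')$.
\end{itemize}
It is \emph{truly playable} \cite{gjt} if moreover $E(\emptyset)$ has a least
member, whose elements we call the \emph{outcomes}. This is automatic for finite
$B$. For truly playable $E$, whether $X\in E(G)$ depends only on the outcomes in
$X$, and $X\in E(N)$ iff $X$ contains an outcome. If $E$ is playable and
$g:B\to S$, then the \emph{image} of $E$, given by
$G\mapsto\{Y\subseteq S:g^{-1}Y\in E(G)\}$, is playable on $S$.

A \emph{frame} consists of a non-empty set $S$, a truly playable $E(s)$ on $S$ for
each $s\in S$, and an equivalence relation $\sim_i$ on $S$ for each agent. Put
${\sim_H}=\bigcap_{i\in H}{\sim_i}$. For $Y\subseteq S$ let
\begin{align*}
[G]Y&=\{s:Y\in E(s)(G)\},\\
D_HY&=\{s:t\in Y\text{ whenever }s\sim_Ht\},\\
C_HY&=\{s:t\in Y\text{ whenever $t$ is reachable from $s$ along }
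\textstyle\bigcup_{i\in H}{\sim_i}\}.
\end{align*}
A \emph{model} $M$ is a frame with a valuation, and these operations define the
truth set $\phi^M$. We write $\phi(\vec Y)$ for the truth set when the atoms
denote $\vec Y$. An \emph{$\Ax$-frame} is a frame on which all formulas in $\Ax$
are true everywhere under all valuations. For example, $[i]p\to K_i[i]p$ defines
the frames in which $s\sim_it$ implies $E(s)(i)=E(t)(i)$.

\subsection{Adding Long-Term Operators}

A \emph{clause} is a formula $\gamma(x,\vec q)$ built by $\neg,\wedge,D_H,C_H$
from the atoms $\vec q$ and from formulas $[G]\beta$ with $\beta$ Boolean in
$x,\vec q$, in which $x$ occurs only under an even number of negations. For a
finite set $\Fx$ of clauses, the language $\mathcal L(\Fx)$ extends \acro{CLCD}
with a connective $\sharp_\gamma(\vec\theta)$ for each $\gamma\in\Fx$. The
connectives may be nested freely. The truth set of $\sharp_\gamma(\vec\theta)$ is
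the least fixpoint of $Y\mapsto\gamma(Y,\vec\theta^{\,M})$.

\acro{ATEL} is obtained from the clauses $q_2\vee(q_1\wedge[G]x)$ and
$\neg q\vee\neg[G]\neg x$. Their connectives are $\coop Gq_1\,\mathcal U\,q_2$ and
$\neg\coop G\Box q$, by the usual fixpoint characterisation of the strategic
operators \cite{ahk,gvd}. Every concurrent game structure with epistemic relations
induces a frame, and every finite frame is induced by a finite such structure
\cite{pauly,gjt}. So our completeness theorems also hold for game structures.
Clauses can involve knowledge as well, as in $C_H(q\vee[H]x)$.

\subsection{Adding Interaction Axioms}

\begin{definition}
$\Int_0$ is the set of Boolean formulas. $\Int_{d+1}$ is the closure of
$\{[G]\psi:G\subseteq N,\ \psi\in\Int_d\}$ under $\neg,\wedge,D_H,C_H$. For
$d\geq1$, the members of $\Int_d$ are the \emph{homogeneous axioms of depth $d$}.
\end{definition}

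Figure~\ref{fig:ax} shows the system $L(\Fx,\Ax,\Gamma)$ in the language
$\mathcal L(\Fx)$. Here $\Ax$ is a set of axioms, which may be instantiated, and
$\Gamma$ is a set of \emph{global assumptions}, which may not. Up to notation,
$L(\emptyset,\emptyset,\emptyset)$ is the system $CLCD$ of \cite{aa11}.

\begin{figure}[ht]
\centering
\begin{tabular}{ll}
\textbf{Prop}& classical tautologies and modus ponens\\
\textbf{G1}& $\neg[G]\bot$\\
\textbf{G2}& $[G]\top$\\
\textbf{G3}& $\neg[\emptyset]\neg\phi\to[N]\phi$\\
\textbf{G4}& $[G](\phi\wedge\psi)\to[G]\psi$\\
\textbf{G5}& $[G]\phi\wedge[G']\psi\to[G\cup G'](\phi\wedge\psi)$, for $G\cap G'=\emptyset$\\
\textbf{RG}& from $\phi\leftrightarrow\psi$ infer $[G]\phi\leftrightarrow[G]\psi$\\
\textbf{S5}& K, T, 4, 5 and necessitation for each $D_H$\\
\textbf{D}& $D_J\phi\to D_H\phi$, for $J\subseteq H$\\
\textbf{C}& $C_H\phi\to E_H(\phi\wedge C_H\phi)$\\
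\textbf{RC}& from $\phi\to E_H(\phi\wedge\psi)$ infer $\phi\to C_H\psi$\\
\textbf{FP}& $\gamma(\sharp_\gamma(\vec\theta),\vec\theta)\to\sharp_\gamma(\vec\theta)$\\
\textbf{IND}& from $\gamma(\psi,\vec\theta)\to\psi$ infer $\sharp_\gamma(\vec\theta)\to\psi$\\
\textbf{Int}& all substitution instances of members of $\Ax$\\
\textbf{Glob}& all members of $\Gamma$
\end{tabular}
\caption{The system $L(\Fx,\Ax,\Gamma)$.}\label{fig:ax}
\end{figure}

The modalities $[G],D_H,C_H$ are provably monotone, and hence each clause is
provably monotone in $x$. By FP and IND it follows that
$\vdash\sharp_\gamma(\vec\theta)\leftrightarrow
\gamma(\sharp_\gamma(\vec\theta),\vec\theta)$.

An \emph{$(\Ax,\Gamma)$-model} is a model on an $\Ax$-frame in which $\Gamma$ is
true at every state. All axioms are true throughout such a model, and all rules
preserve this property. Hence:

\begin{lemma}[Soundness]
Every theorem of $L(\Fx,\Ax,\Gamma)$ is true at all states of all
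$(\Ax,\Gamma)$-models.
\end{lemma}

\subsection{An Auxiliary Construction: Blocks}

A \emph{block} over a finite non-empty set $B$ of \emph{exits} is a finite set $P$
with an equivalence relation $\sim_i$ for each agent and, for each $u\in P$, a
playable effectivity function $E(u)$ on $B$. The definitions above make $[G]$ a
map from subsets of $B$ to subsets of $P$, while $D_H$ and $C_H$ act on subsets of
$P$. So for $\alpha\in\Int_1$ and subsets $\vec X$ of $B$ we have a set
$\alpha(\vec X)\subseteq P$. Blocks play the role that one-step models play in
coalgebraic logic \cite{sv}.

Take finitely many disjoint blocks $P_t$ over sets $B_t$, with union $S$, and maps
$g_t:B_t\to S$. We \emph{glue} them into a finite frame on $S$ as follows. The
relation $\sim_i$ is the union of the relations of the blocks, and the effectivity
function at $u\in P_t$ is the image of $E(u)$ under $g_t$. For $Y\subseteq S$ and
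$O\in\{D_H,C_H\}$ we then have
\begin{equation}\label{eq:glue}
P_t\cap[G]Y=[G](g_t^{-1}Y),\qquad P_t\cap OY=O(P_t\cap Y),
\end{equation}
with the right-hand sides computed in the block $P_t$.

Now fix a consistent system $L(\Fx,\Ax,\Gamma)$, and write MCS for ``maximal
consistent set''. For a finite set $\Sigma$ of formulas let
$B(\Sigma)=\{w\cap\Sigma:w\text{ an MCS}\}$. For $X\subseteq B(\Sigma)$ fix a
Boolean combination $\chi_X$ of members of $\Sigma$ such that $\chi_X\in w$ iff
$w\cap\Sigma\in X$. A formula $\theta$ is \emph{determined by} $\Sigma$ if MCSs
that agree on $\Sigma$ agree on $\theta$. In that case we put
$B_\theta=\{w\cap\Sigma:\theta\in w\}$, and
$\vdash\theta\leftrightarrow\chi_{B_\theta}$.

\begin{lemma}[Canonical Block]\label{lem:block}
Let $\Sigma$ and $\Phi$ be finite sets of formulas. There are a block $P$ over
$B(\Sigma)$ and a map $\lambda$ from $P$ to MCSs such that, writing
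$|\theta|=\{u\in P:\theta\in\lambda(u)\}$:
\begin{enumerate}
\item[(a)] every MCS agrees on $\Phi$ with some $\lambda(u)$;
\item[(b)] $|O\theta|=O|\theta|$ if $O$ is $D_H$ or $C_H$ and $O\theta$ is a
subformula of a member of $\Phi$;
\item[(c)] $|[G]\theta|=[G]B_\theta$ if $\theta$ is determined by $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with the standard epistemic filtration \cite{fhmv,aa11}. Let $\Psi$
consist of the subformulas of members of $\Phi$, together with $K_iC_H\theta$ for
each such subformula $C_H\theta$ and each $i\in H$. Let $W$ contain one MCS for
each element of $B(\Psi)$. For $w,w'\in W$ put $w\equiv_Hw'$ if they contain the
same formulas $D_J\theta\in\Psi$ with $J\subseteq H$. We claim:
\begin{quote}
$(*)$ If $\psi$ is determined by $\Psi$ and belongs to every $w'\equiv_Hw$, then
$D_H\psi$ belongs to every MCS $v$ that agrees with $w$ on $\Psi$.
\end{quote}
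Otherwise $\{\theta:D_H\theta\in v\}\cup\{\neg\psi\}$ extends to an MCS $v'$. By
4, 5 and D, the sets $v$ and $v'$ contain the same formulas $D_J\theta$ with
$J\subseteq H$. So the representative $w'$ of $v'$ satisfies $w'\equiv_Hw$ and
$\psi\notin w'$, a contradiction.

By $(*)$ and T, a formula $D_H\theta\in\Psi$ belongs to $w$ iff $\theta$ belongs
to all $w'\equiv_Hw$. Next let $C_H\theta\in\Psi$, and let $Y\subseteq W$ be the
set reachable from $w$ along the relations $\equiv_i$ for $i\in H$. If
$C_H\theta\in w$, then by C and T every member of $Y$ contains $C_H\theta$ and
$\theta$. Conversely, suppose every member of $Y$ contains $\theta$. Let $\psi$ be
a formula belonging to exactly those MCSs that agree on $\Psi$ with a member of
$Y$. Then $\vdash\psi\to\theta$, and $\vdash\psi\to E_H\psi$ by $(*)$. So RC gives
$C_H\theta\in w$.

The relation $\equiv_H$ need not be the intersection of the $\equiv_i$. We repair
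this by copying states, in the spirit of \cite{gp}, using additive secret sharing.
Let $m=|W|$ and choose maps $c_H:W\to\mathbb Z_m$ with kernel $\equiv_H$. Let $P$
be the set of pairs $(w,z)$, where $w\in W$ and $z$ assigns a \emph{share}
$z_{H,i}\in\mathbb Z_m$ to each $H$ and $i\in H$, such that
\[\textstyle\sum_{i\in H}z_{H,i}=c_H(w)\quad\text{for all }H.\]
Put $\lambda(w,z)=w$, and $(w,z)\sim_i(w',z')$ iff $z_{H,i}=z'_{H,i}$ for all
$H\ni i$. The map $\lambda$ is onto $W$, which gives (a).

If $(w,z)\sim_H(w',z')$, then $c_H(w)=c_H(w')$, so $w\equiv_Hw'$. Conversely, let
$(w,z)\in P$ and $w\equiv_Hw'$. For $J\subseteq H$ we have $c_J(w)=c_J(w')$. For
$J\not\subseteq H$ we can make the sum equal to $c_J(w')$ by changing the share of
one agent in $J\setminus H$. This yields $(w',z')\sim_H(w,z)$. So $\lambda$ maps
each $\sim_H$-class onto an $\equiv_H$-class. In particular paths project and
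lift, and (b) follows.

Finally put $E(u)(G)=\{X\subseteq B(\Sigma):[G]\chi_X\in\lambda(u)\}$. The map
$X\mapsto\chi_X$ preserves Boolean operations up to provable equivalence. So
$E(u)$ is playable by G1--G5 and RG, and (c) holds by RG.
\end{proof}

\section{Completeness of ATEL with Axioms of Depth One}\label{sec:one}

\begin{theorem}\label{th:one}
Let $\Fx$ be a finite set of clauses, and let $\Ax\subseteq\Int_1$ and
$\Gamma\subseteq\mathcal L(\Fx)$ be finite. Every $L(\Fx,\Ax,\Gamma)$-consistent
formula $\phi$ is satisfied in a finite $(\Ax,\Gamma)$-model.
\end{theorem}

Let $\Sigma$ be the set of subformulas of members of $\Gamma\cup\{\phi\}$. A
\emph{type} is a set $b$ with $\Gamma\subseteq b\subseteq\Sigma$. An
\emph{eventuality} is a member of $\Sigma$ of the form
$e=\sharp_\gamma(\vec\theta)$.

A \emph{labelled block} is a block $P$ over a set $B$ of types together with a map
$\ell:P\to B$. For $\theta\in\Sigma$ put $B_\theta=\{b\in B:\theta\in b\}$ and
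$P_\theta=\ell^{-1}B_\theta$. For an eventuality $e=\sharp_\gamma(\vec\theta)$ and
$X\subseteq B$, let $\gamma^P_e(X)\subseteq P$ be the value of $\gamma$ when $x$
is read as $X$, and $q_k$ is read as $B_{\theta_k}$ under a coalition operator and
as $P_{\theta_k}$ elsewhere. This set is monotone in $X$.

\begin{definition}
A labelled block is \emph{coherent} if:
\begin{description}
\item[B1] for the formulas of $\Sigma$, we have $P_\top=P$,
$P_{\neg\theta}=P\setminus P_\theta$,
$P_{\theta\wedge\theta'}=P_\theta\cap P_{\theta'}$, $P_{D_H\theta}=D_HP_\theta$,
$P_{C_H\theta}=C_HP_\theta$, $P_{[G]\theta}=[G]B_\theta$ and $P_e=\gamma_e^P(B_e)$;
\item[B2] $\alpha(\vec X)=P$ for all $\alpha\in\Ax$ and all subsets $\vec X$ of $B$.
\end{description}
It is \emph{fulfilling} if in addition:
\begin{description}
\item[B3] $\ell$ is onto, and for every eventuality $e$, the set $B_e$ is the
least fixpoint of $X\mapsto\ell[\gamma_e^P(X)]$.
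\end{description}
\end{definition}

\begin{lemma}\label{lem:exists}
If the system is consistent, there is a fulfilling block over $B(\Sigma)$.
\end{lemma}

\begin{proof}
Let $\Phi$ consist of $\Sigma$, all formulas $\alpha(\chi_{X_1},\dots,\chi_{X_m})$
with $\alpha\in\Ax$, and all formulas $\gamma(\chi_X,\vec\theta)$ with
$\sharp_\gamma(\vec\theta)\in\Sigma$, where $X,X_1,\dots,X_m\subseteq B(\Sigma)$.
This set is finite. Take $P$ and $\lambda$ from Lemma~\ref{lem:block} and put
$\ell(u)=\lambda(u)\cap\Sigma$. By (b) and (c), induction on $\alpha$ and $\gamma$
gives
\[\alpha(\vec X)=|\alpha(\chi_{X_1},\dots,\chi_{X_m})|,\qquad
\gamma_e^P(X)=|\gamma(\chi_X,\vec\theta)|.\]
The first equation and Int give B2. The second gives
$\gamma_e^P(B_e)=|\gamma(e,\vec\theta)|=P_e$. The rest of B1 is immediate from (b)
and (c).

By (a), $\ell$ is onto, so $B_e$ is a fixpoint of the map in B3. Let $X$ be any
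fixpoint. If an MCS $w$ contains $\gamma(\chi_X,\vec\theta)$, then by (a) we have
$w\cap\Sigma\in\ell[\gamma_e^P(X)]=X$. Hence
$\vdash\gamma(\chi_X,\vec\theta)\to\chi_X$. Now IND gives $\vdash e\to\chi_X$, so
$B_e\subseteq X$.
\end{proof}

\begin{lemma}\label{lem:model}
If there is a fulfilling block $P$ over $B$, then there is a finite
$(\Ax,\Gamma)$-model in which each type in $B$ is satisfied.
\end{lemma}

\begin{proof}
List the eventualities as $e_j$, $j\in\mathbb Z_k$. If there are none, take $k=1$
and treat $B_{e_0}$ as empty. For each eventuality put $X_j^0=\emptyset$ and
$X_j^{r+1}=\ell[\gamma_{e_j}^P(X_j^r)]$. By B3 these sets increase to $B_{e_j}$.
The \emph{$j$-rank} of $b\in B_{e_j}$ is the least $r$ with $b\in X_j^{r+1}$. For
this $r$, put $\nm{low}_j(b)=X_j^r$, the set of types of smaller $j$-rank, and
choose
\[u_{b,j}\in\gamma_{e_j}^P(\nm{low}_j(b))\quad\text{with}\quad\ell(u_{b,j})=b.\]
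For $b\notin B_{e_j}$ put $\nm{low}_j(b)=\emptyset$ and choose any $u_{b,j}$ with
label $b$.

Take a copy $P_t$ of $P$ for each $t=(b,j)\in B\times\mathbb Z_k$. Call the copy
of $u_{b,j}$ in it the \emph{entry} $\rho(b,j)$. Glue the copies by the maps
\[g_{b,j}(c)=\begin{cases}\rho(c,j)&\text{if }c\in\nm{low}_j(b),\\
\rho(c,j+1)&\text{otherwise.}\end{cases}\]
Let $S$ be the resulting set of states, and let $S_\theta$ be the set of states
whose label contains $\theta$. Define $M$ by $p^M=S_p$. Below we identify each
$P_t$ with $P$.

For $\alpha\in\Ax$ and \emph{arbitrary} subsets $\vec Y$ of $S$, equations
\eqref{eq:glue} and B2 give
$P_t\cap\alpha(\vec Y)=\alpha(g_t^{-1}\vec Y)=P_t$. So the frame is an
$\Ax$-frame. Since every type contains $\Gamma$ and $\ell$ is onto, it remains to
show that $\theta^M=S_\theta$ for all $\theta\in\Sigma$. We use induction on
$\theta$. The state $g_t(c)$ has label $c$, so $g_t^{-1}S_\theta=B_\theta$. Thus
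all cases except eventualities follow from \eqref{eq:glue} and B1.

Let $e=e_j=\sharp_\gamma(\vec\theta)$, let $f(Y)=\gamma(Y,\vec\theta^{\,M})$, and
let $Z=e^M$ be the least fixpoint of $f$. The induction hypothesis and
\eqref{eq:glue} give
\begin{equation}\label{eq:local}
P_t\cap f(Y)=\gamma_e^P(g_t^{-1}Y).
\end{equation}
By B1 we get $f(S_e)=S_e$, so $Z\subseteq S_e$. For the converse we make two
observations.
\begin{enumerate}
\item[(i)] $\rho(b,j)\in Z$ for all $b\in B_e$. By induction on the $j$-rank we
have $\nm{low}_j(b)\subseteq g_{b,j}^{-1}Z$. So $\rho(b,j)\in f(Z)=Z$, by
\eqref{eq:local} and the choice of $u_{b,j}$.
\item[(ii)] If $g_t[B_e]\subseteq Z$, then $P_t\cap S_e\subseteq Z$. Indeed,
$P_t\cap S_e=\gamma_e^P(B_e)\subseteq\gamma_e^P(g_t^{-1}Z)\subseteq f(Z)$.
\end{enumerate}
Suppose $S_e\not\subseteq Z$. Applying (ii) repeatedly, we obtain an infinite
sequence of entries $\rho(b_n,j_n)\in S_e\setminus Z$ with
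$\rho(b_{n+1},j_{n+1})=g_{b_n,j_n}(b_{n+1})$. At each step either the index
increases by one modulo $k$, or it stays the same and the rank for that index
decreases. So the index eventually equals $j$, which contradicts (i).
\end{proof}

A consistent $\phi$ belongs to some type in $B(\Sigma)$, so
Lemmas~\ref{lem:exists} and~\ref{lem:model} prove Theorem~\ref{th:one}.

\begin{corollary}\label{cor:one}
Under the hypotheses of Theorem~\ref{th:one}, a formula is provable in
$L(\Fx,\Ax,\Gamma)$ iff it is true throughout all $(\Ax,\Gamma)$-models, iff it is
true throughout all finite ones. In particular, $CLCD$ together with FP and IND is
sound and complete for \acro{ATEL} with common and distributed knowledge.
\end{corollary}

The communication principles listed in \cite{aa11}, such as $K_ip\to[i]K_jp$ and
$D_Hp\to[H]E_Hp$, are not homogeneous. They are best read as principles about
facts. For instance, substituting $p\wedge\neg K_ip$ with $i\in H$ into the
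second, as in Fitch's knowability argument, yields the collapse $D_Hp\to K_ip$.
The factual reading is covered by our theorem.

\begin{corollary}
Corollary~\ref{cor:one} also holds when $\Gamma$ is the set of all Boolean
substitution instances of finitely many arbitrary formulas.
\end{corollary}

\begin{proof}
Let $\phi$ be consistent. Choose finitely many representatives, up to equivalence,
of the Boolean formulas in the atoms of $\phi$. Let $\Gamma_0\subseteq\Gamma$
consist of the instances in which every atom is replaced by a representative. Take
a finite $(\Ax,\Gamma_0)$-model satisfying $\phi$, and make all atoms not in
$\phi$ false everywhere. Every member of $\Gamma$ now has the same truth set as a
member of $\Gamma_0$.
\end{proof}

\section{Completeness of Coalition Logic with Axioms of Any Depth}\label{sec:any}

Without fixpoint connectives and global assumptions, a formula looks only
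boundedly many steps ahead. We can therefore arrange the blocks in levels, as Fine
\cite{fine} does with normal forms, and use a finer filter at each level.

\begin{theorem}\label{th:any}
Let $\Ax\subseteq\bigcup_{d\geq1}\Int_d$ be finite. Every
$L(\emptyset,\Ax,\emptyset)$-consistent \acro{CLCD} formula is satisfied in a
model on a finite $\Ax$-frame.
\end{theorem}

\begin{proof}
Let $\phi$ be consistent, with coalition operators nested to depth less than $n$.
For integers $l\leq n$ we define finite sets $\Phi_l$, and put $B_l=B(\Phi_l)$.
For $l\leq0$ let $\Phi_l=\emptyset$, so that $B_l$ is a singleton. For $l\geq1$
let $\Phi_l$ consist of the subformulas of $\phi$ and all formulas
$\psi(\chi_{X_1},\dots,\chi_{X_m})$ such that $\psi$ is a subformula of a member
of $\Ax$, $\psi\in\Int_h$ with $h\geq1$, and $X_1,\dots,X_m\subseteq B_{l-h}$.

For $l\geq1$ let $P_l$ be the block over $B_{l-1}$ that Lemma~\ref{lem:block}
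gives for $\Sigma=\Phi_{l-1}$ and $\Phi=\Phi_l$. We take these blocks to be
disjoint and write $\lambda$ for all their maps. For $l\leq0$ let $P_l$ be one and
the same one-point block $\{o\}$, with $\lambda(o)$ any MCS. Choose maps
$\rho_l:B_l\to P_l$ with $\lambda(\rho_l(b))\cap\Phi_l=b$. Glue $P_0,\dots,P_n$,
mapping the exits of $P_l$ by $\rho_{l-1}$.

The state $o$ is its own only outcome and its own only epistemic alternative, so
erasing the modalities of a formula does not change its value at $o$. Also
$\vdash O\top$ and $\vdash\neg O\bot$ for every modality $O$. So an atom-free
formula is provably equivalent to the result of erasing its modalities, and is
therefore provable or refutable.

We show that the frame validates each $\alpha\in\Ax$. Let $\alpha\in\Int_d$, let
$\vec Y$ be sets of states, and let $0\leq l\leq n$. Put $k=l-d$ and
$X_j=\rho_k^{-1}Y_j\subseteq B_k$, and write $\psi^*$ for
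$\psi(\chi_{X_1},\dots,\chi_{X_m})$. We claim that for each subformula
$\psi\in\Int_h$ of $\alpha$,
\begin{equation}\label{eq:levels}
u\in\psi(\vec Y)\iff\psi^*\in\lambda(u)
\end{equation}
holds for all $u\in\rho_k[B_k]$ if $h=0$, and for all $u\in P_{k+h}$ if $h\geq1$.
The proof is by induction on $\psi$.
\begin{description}
\item[case $h=0$.] This holds by the choice of the $X_j$.
\item[case $k+h\leq0$.] Here $u=o$ and $k\leq0$. Each $\chi_{X_j}$ is atom-free,
and is provable iff $o\in Y_j$. Erase the modalities on both sides.
\item[case $h\geq1$ and $k+h\geq1$.] Now $\psi^*\in\Phi_{k+h}$. The Boolean steps
are trivial, and the epistemic steps follow from Lemma~\ref{lem:block}(b) and
\eqref{eq:glue}. Let $\psi=[G]\eta$ and $l'=k+h-1$. The formula $\eta^*$ is
determined by $\Phi_{l'}$: it is a Boolean combination of members if $h=1$, it is
atom-free if $l'\leq0$, and otherwise it is a member. By the induction hypothesis,
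$\rho_{l'}^{-1}(\eta(\vec Y))=\{w\cap\Phi_{l'}:\eta^*\in w\}$. Now apply
Lemma~\ref{lem:block}(c) and \eqref{eq:glue}.
\end{description}
Since $\alpha^*$ is an axiom, \eqref{eq:levels} gives
$P_l\subseteq\alpha(\vec Y)$, as required.

Finally, make $p$ true at $u$ iff $p\in\lambda(u)$. Let $l\geq1$, and let $\theta$
be a subformula of $\phi$ with coalition operators nested to depth less than $l$.
Induction on $\theta$, using (b), (c) and \eqref{eq:glue} in the same way, shows
that $\theta$ is true at $u\in P_l$ iff $\theta\in\lambda(u)$. By (a), $\phi$ is
true at some state of $P_n$.
\end{proof}

Proofs and finite $\Ax$-frames can both be enumerated effectively, so we also
obtain decidability.

\begin{corollary}\label{cor:any}
For any finite set $\Ax$ of homogeneous axioms, a \acro{CLCD} formula is provable
in $L(\emptyset,\Ax,\emptyset)$ iff it is valid on all $\Ax$-frames, iff it is
valid on all finite ones. The logic is decidable.
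\end{corollary}

\section{Complexity at Depth One}\label{sec:complexity}

Without interaction axioms, satisfiability for \acro{CLCD} and \acro{ATEL} is
EXPTIME-complete \cite{aa19,walther}. Our second filter costs two more
exponentials, and in general this cost cannot be avoided.

\begin{theorem}\label{th:complexity}
For fixed $N$, finite $\Fx$ and finite $\Ax\subseteq\Int_1$, satisfiability of
$\mathcal L(\Fx)$ formulas on $\Ax$-frames is in 3EXPTIME. There are $N$ and
$\alpha\in\Int_1$ such that satisfiability of \acro{CLCD} formulas on
$\{\alpha\}$-frames is 3EXPTIME-hard.
\end{theorem}

\begin{proof}[Proof of the upper bound]
We use the notions of Section~\ref{sec:one} with $\Gamma=\emptyset$. Start with
the set $B$ of all types. Let $O_e(X)$ be the union of the sets
$\ell[\gamma_e^P(X)]$ over all coherent blocks $P$ over the current $B$. Delete a
type if it is not a label in any such block, or if it contains an eventuality $e$
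but lies outside the least fixpoint of $O_e$. Repeat until nothing is deleted.

No member of $B(\Sigma)$ is ever deleted. Indeed, as long as
$B(\Sigma)\subseteq B$, taking images under the inclusion turns the block of
Lemma~\ref{lem:exists} into a coherent block over $B$, with $\gamma_e^P(X)$
replaced by $\gamma_e^P(X\cap B(\Sigma))$. Conversely, suppose the final $B$ is
non-empty. Choose a witnessing block for each label and for each true statement
$b\in O_e(X)$. Their disjoint union is fulfilling. By soundness and
Lemma~\ref{lem:model}, $\phi$ is satisfiable iff it belongs to a surviving type.

Each test asks for a coherent block with a state that has a given label and,
possibly, lies in a given $\gamma_e^P(X)$. Introduce an atom for each type, and an
atom for each statement $X\in E(u)(G)$. Uniqueness of labels, playability, B1 and
B2 are then expressed by a purely epistemic formula $C_N\xi$ of size
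$2^{2^{O(|\phi|)}}$, and the test is a satisfiability problem of that size. Such
problems are in EXPTIME \cite{aa19}, and finite models suffice by
Theorem~\ref{th:one}. There are at most doubly exponentially many tests.
\end{proof}

\begin{proof}[Proof of the lower bound]
By \cite{cks}, some 3EXPTIME-complete language is accepted by an alternating
machine that halts on all branches and uses fewer than $2^{2^n}$ cells, with
$n\geq1$ polynomial in the input length. Write configurations as cyclic words of
length $2^{2^n}$ over a fixed alphabet $\Delta$, with the machine state attached
to the scanned symbol. The two successors of a word are computed cellwise by maps
$\delta_1,\delta_2:\Delta^3\to\Delta$. Call a set of words \emph{winning} if no
member contains a rejecting symbol, and each member containing a universal
(existential) symbol has both successors (some successor) in the set. The input is
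accepted iff the initial word lies in a winning set. The initial word is blank
outside its first $2^m$ cells, where $2^m$ is linear in the input length and
$m<2^n$. A subset $X$ of $I=\{0,\dots,2^n-1\}$ addresses the cell
$\sum_{y\in X}2^y$.

\smallskip\noindent\emph{Step 1: ordinary Kripke models.}
We use boxes $\Box_1,\Box_2,\Box_{\nm{cell}},\Box_{\nm{bit}},\Box_+$ and the
universal modality $\mathsf A$. There are $n$ atoms that give each node a
\emph{number} in $I$. The atoms $\nm{win},\nm{start},\nm{one},\nm{first},\nm{high}$
and $\sigma\in\Delta$ are called \emph{colours}. The atoms $p,p',p'',r,r'$ are
called \emph{variables}. Put
\begin{align*}
\nm{at}_\sigma(p)={}&\Diamond_{\nm{cell}}\big(\sigma\wedge
\Box_{\nm{bit}}(\nm{one}\leftrightarrow p)\big),\\
\nm{inc}(p,p',r)={}&\mathsf A\big((\nm{first}\to r)\wedge
(p'\leftrightarrow\neg(p\leftrightarrow r))\\
&\quad\wedge(p\wedge r\to\Box_+r)\wedge(\neg(p\wedge r)\to\Box_+\neg r)\big).
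\end{align*}
Let $\alpha_0$ say, using $\mathsf A$, that every $\nm{win}$ node satisfies the
following:
\begin{enumerate}
\item exactly one of the formulas $\nm{at}_\sigma(p)$;
\item $\nm{inc}(p,p',r)\wedge\nm{inc}(p',p'',r')\wedge\nm{at}_\sigma(p)\wedge
\nm{at}_{\sigma'}(p')\wedge\nm{at}_{\sigma''}(p'')\to
\Box_k\nm{at}_{\delta_k(\sigma,\sigma',\sigma'')}(p')$, for all
$\sigma,\sigma',\sigma''$ and $k=1,2$;
\item $\nm{at}_\sigma(p)\to\Diamond_1\nm{win}\wedge\Diamond_2\nm{win}$ for
universal $\sigma$, the same with $\vee$ for existential $\sigma$, and
$\neg\nm{at}_\sigma(p)$ for rejecting $\sigma$;
\item $\nm{start}\wedge\hat{\mathsf A}(\nm{high}\wedge p)\to\nm{at}_{\nm{blank}}(p)$.
\end{enumerate}
The formula $\alpha_0$ does not depend on the input. Let $\phi_0$ be a
polynomial-size Boolean combination of $\mathsf A$-formulas saying that:
\begin{itemize}
\item some node has number $0$, every $+$-edge increases the number by one, and
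every node with a non-maximal number has an outgoing $+$-edge;
\item $\nm{first}$ and $\nm{high}$ mark the numbers $0$ and $\geq m$, respectively;
\item some node satisfies $\nm{start}$, $\nm{win}$ and $\nm{at}_{\sigma_X}(X)$ for
all $X\subseteq\{0,\dots,m-1\}$, where $\sigma_X$ is the initial content of cell
$X$, and $X$ is written as a Boolean formula in the number atoms.
\end{itemize}
Call a model \emph{good} if it satisfies $\phi_0$, and satisfies $\alpha_0$
whenever the variables are read as sets of numbers. Given $\phi_0$, the formula
$\nm{inc}(X,X',R)$ describes binary increment with carry set $R$. So it holds for
some $R\subseteq I$ iff cell $X'$ cyclically follows cell $X$. Hence in a good
model each $\nm{win}$ node spells a word by (1), these words form a winning set by
(2) and (3), and the initial word is among them by (4) and $\phi_0$.

Conversely, a winning set containing the initial word gives a good model. Its
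nodes are all words, all pairs $(X,\sigma)$, and all pairs
$(y,\epsilon)\in I\times\{0,1\}$. A word has a $k$-edge to its $k$th successor,
and a $\nm{cell}$-edge to $(X,\sigma)$ when its cell $X$ holds $\sigma$. The node
$(X,\sigma)$ has colour $\sigma$, and has $\nm{bit}$-edges to $(y,1)$ for $y\in X$
and to $(y,0)$ for $y\notin X$. The node $(y,\epsilon)$ has number $y$, and has
colour $\nm{one}$ iff $\epsilon=1$. Other nodes have number $0$, and $+$-edges
join all nodes with consecutive numbers. The colours $\nm{win}$ and $\nm{start}$
mark the winning set and the initial word, and $\nm{first},\nm{high}$ are as
$\phi_0$ requires. In this model no colour or relation is empty.

\smallskip\noindent\emph{Step 2: epistemic models.}
Add a colour $\nm{node}$, and a colour $c_a$ for each box $\Box_a$. Let $N$
consist of $0,1,2,3$ and an agent $i_c$ for each colour $c$. Obtain
$\alpha_1,\phi_1$ from $\alpha_0,\phi_0$ by reading
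\[\Box_a\psi\ \text{ as }\ K_1(c_a\to K_2(\nm{node}\to\psi)),\qquad
\mathsf A\psi\ \text{ as }\ C_N(\nm{node}\to\psi).\]
An axiom must hold under all valuations of the colours too, so we add guards. With
$c$ ranging over colours and $v$ over variables, let
\[\kappa=\bigwedge_c\big(C_N(c\to K_{i_c}c)\wedge\hat C_Nc\wedge
\hat C_NK_3\neg c\big),\qquad\kappa'=\bigwedge_vC_N(v\to K_0v).\]
Let $\alpha$ result from $\kappa\wedge\kappa'\to\alpha_1$ by putting $[\emptyset]$
in front of every atom and every $\top$. Then $\alpha\in\Int_1$, and $\alpha$ does
not depend on the input. With $y$ ranging over number atoms, and $z$ over number
atoms and colours, let
\[\phi=\phi_1\wedge\kappa\wedge\bigwedge_yC_N(y\to K_0y)\wedge
\bigwedge_zC_N\big((z\to[\emptyset]z)\wedge(\neg z\to[\emptyset]\neg z)\big).\]

Suppose $\phi$ holds at a state $s$ of an $\{\alpha\}$-frame. Throughout the
epistemic component of $s$ we have $[\emptyset]\beta\leftrightarrow\beta$ for all
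Boolean combinations $\beta$ of colours and number atoms. In $\alpha$, keep the
colours and substitute sets of numbers for the variables. Both guards hold, so the
corresponding instance of $\alpha_1$ holds at $s$. Thus the $\nm{node}$ states of
the component form a good model, with an $a$-edge from $u$ to $u'$ iff
$u\sim_1t\sim_2u'$ for some $c_a$ state $t$. So the input is accepted.

Conversely, suppose the input is accepted, and take the good model built in
Step~1. Our states are its nodes, with the extra colour $\nm{node}$; its edges,
each $a$-edge having just the colour $c_a$; and two colourless states
$\star,\star'$. States other than nodes have number $0$. Let $\sim_1$ and $\sim_2$
be the least equivalences joining each edge to its source and to its target,
respectively. Let $\sim_0$ be equality of numbers. Let $\sim_3$ have the classes
$\{\star\}$ and its complement, and let $\sim_{i_c}$ have the classes $c$ and its
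complement. Make each state its own only outcome. This model is epistemically
connected and satisfies $\phi$.

It remains to check that its frame validates $\alpha$, or equivalently
$\kappa\wedge\kappa'\to\alpha_1$. Take any valuation making both guards true. By
$\kappa$, each colour $c$ denotes a non-empty union of $\sim_{i_c}$-classes that
omits $\star$ or $\star'$. So it has its original value. By $\kappa'$, the
variables denote sets of numbers. Hence $\alpha_1$ holds.
\end{proof}

\section{Failure of Completeness for Wider Classes of Axioms}\label{sec:limits}

\begin{theorem}\label{th:limits}
\begin{enumerate}
\item If $|N|\geq2$, there is a finite $\Ax\subseteq\Int_1\cup\Int_2$ such that
validity of \acro{ATEL} formulas on $\Ax$-frames is $\Pi^1_1$-hard.
\item If $|N|\geq2$, there is a finite $\Ax$ in which the innermost modality above
each atom is a coalition operator, such that validity of \acro{CLCD} formulas on
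$\Ax$-frames is undecidable.
\item If $|N|\geq4$, there is a formula $\alpha$ with every atom under exactly one
coalition operator, such that validity of \acro{CLCD} formulas on
$\{\alpha\}$-frames is $\Pi^1_1$-hard.
\end{enumerate}
So in (1) and (3) there is no recursive axiomatisation, and in (2) the conclusion
of Corollary~\ref{cor:any} fails.
\end{theorem}

\begin{proof}
It is undecidable whether a finite set of Wang tiles can tile
$\mathbb N\times\mathbb N$ \cite{berger}. It is $\Sigma^1_1$-complete whether it
has a \emph{recurrent} tiling, in which a given tile $t_0$ occurs infinitely often
in the bottom row \cite{harel}. We use the tiles as atoms. Given operators $\sa$
(right) and $\sbb$ (up), let $\tau$ say that exactly one tile holds, and that
matching tiles hold under $\sa$ and under $\sbb$. For an operator $O$ put
\[\nm{two}(O)=\neg\big(O(p\wedge q)\wedge O(p\wedge\neg q)\wedge O\neg p\big).\]

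(1) Put $\sa\psi=[1]\psi$ and
$\sbb\psi=[\emptyset]\psi\vee([N]\psi\wedge\neg[1]\psi)$, and let
\[\Ax=\{\nm{two}([N]),\ \ [1]p\leftrightarrow\neg[1]\neg p,\ \
\sa\sbb p\leftrightarrow\sbb\sa p\}.\]
In an $\Ax$-frame each state $s$ has at most two outcomes, and agent $1$ can force
exactly one of them, say $a(s)$. Let $b(s)$ be the other outcome, or $a(s)$ if
there is no other. Then $\sa\psi$ and $\sbb\psi$ say that $\psi$ holds at $a(s)$
and at $b(s)$, and the last axiom gives $ab=ba$. So if
\[\coop\emptyset\Box\tau\wedge\coop1\Box\coop1(\top\,\mathcal U\,t_0)\]
holds at $s$, the states $a^xb^y(s)$ carry a recurrent tiling. Conversely, take
the grid $\mathbb N\times\mathbb N$, with universal epistemic relations, and with
the game that moves up if all agents vote for it and right otherwise. This is an
$\Ax$-frame, and a recurrent tiling makes the formula true at the origin.

(2) Add $K_1[\emptyset]p\to[\emptyset]K_1[\emptyset]p$ to the axioms in (1). The
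grid validates it. If $K_1[\emptyset]\tau$ holds at $s$, then it holds at every
state reachable from $s$ by outcomes, so the states $a^{x+1}b^y(s)$ carry a
tiling. Thus $K_1[\emptyset]\tau$ is satisfiable on these frames iff a tiling
exists.

(3) Put $\mathsf f_i\psi=K_i\psi\vee(\neg\psi\wedge\hat K_i\psi)$, and now let
$\sa=\mathsf f_1\mathsf f_2$ and $\sbb=\mathsf f_3\mathsf f_4$. Let
\[\alpha=[\emptyset]C_N\Big((\sa\sbb p\leftrightarrow\sbb\sa p)\wedge
\bigwedge_{i=1}^4\nm{two}(\hat K_i)\Big).\]
Consider the epistemic component of an outcome in an $\{\alpha\}$-frame. For
$i\leq4$ its $\sim_i$-classes are the orbits of an involution $f_i$, and
$\mathsf f_i\psi$ says that $\psi$ holds after applying $f_i$. The permutations
$a=f_2f_1$ and $b=f_4f_3$ commute. Let
$\theta=q\wedge v\wedge\neg d\wedge C_{\{1,2\}}(h\to t_0)\wedge C_N\xi$, where
$q,v,d,h$ are atoms and $\xi$ is the conjunction of
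\begin{gather*}
q\to\tau\wedge\sa q\wedge\sbb q,\qquad v\leftrightarrow\neg\mathsf f_1v,\qquad
v\leftrightarrow\neg\mathsf f_2v,\qquad v\leftrightarrow\sbb v,\\
h\leftrightarrow\sbb h,\qquad d\to\sa d,\qquad\sa\sbb d\to d,\qquad
\hat C_{\{1,2\}}(v\wedge d\wedge h).
\end{gather*}
Suppose $[\emptyset]\theta$ is satisfied, so that $\theta$ holds at an outcome
$s$. Put $s_{x,y}=a^xb^y(s)$ for $x,y\in\mathbb Z$. All these states satisfy $v$,
and those with $x,y\geq0$ carry a tiling. Fix $y\geq0$. The atom $d$ fails at
$s_{y,y}$, and hence at $s_{x,y}$ for all $x\leq y$. A $v$ state reachable from
$s_{0,y}$ by agents $1$ and $2$ is reached by a word of even length in $f_1,f_2$,
so it has the form $s_{x,y}$. By the last conjunct, $h$ holds at some $s_{x,y}$
with $x>y$. Then $h$ and $t_0$ hold at $s_{x,0}$. So the tiling is recurrent.

Conversely, given a recurrent tiling, take the states
$(x,\epsilon,y,\epsilon')\in(\mathbb Z\times\{0,1\})^2$, each being its own only
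outcome. Let $f_1$ and $f_2$ send $(x,\epsilon)$ to $(-x,1-\epsilon)$ and to
$(1-x,1-\epsilon)$, and let $f_3,f_4$ act likewise on $(y,\epsilon')$. The
$\sim_i$-classes are the orbits of $f_i$, and any other agents have the identity
relation. Then $a$ increments $x$ and $b$ increments $y$, so $\alpha$ is valid.
Make $q$ true where $x,y\geq0$, and place the tiles there. Make $v$ true where
$\epsilon=0$, $d$ where $x>y$, and $h$ where $x\geq0$ and the tile at $(x,0)$ is
$t_0$. Then $[\emptyset]\theta$ holds at $(0,0,0,0)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The completeness theorem for coalition logic with group knowledge survives the
addition of any finite set of homogeneous interaction axioms, and finite models
suffice. At depth one it also survives the addition of the long-term operators of
\acro{ATL}, while at depth two it need not. Several questions remain. Axioms with
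a knowledge operator innermost, such as perfect recall
$K_i[\emptyset]p\to[\emptyset]K_ip$, lie outside our theorems, and
Theorem~\ref{th:limits} shows that no completeness theorem covers all of them. Our
lower bound uses an artificial axiom and many agents, so natural axioms such as
those in the Introduction may well have lower complexity. Finally, we have not
considered uniform strategies.

\end{document}
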